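# A Short Proof for the VC Dimension of Acyclic Conditional Preference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Preference Networks (CP-nets) describe qualitative preferences over objects with several attributes. Alanazi, Mouhoub, and Zilles determined the VC dimension of acyclic CP-nets over swap examples in the separable and the unbounded case, and bounded it from below for every indegree bound. This article derives their theorem from one explicit shattered set and one linear dependence. The proof needs no decomposition of the concept class and no consistency theorem for CP-nets, and a single upper bound yields both exact values. It extends to incomplete CP-nets by a change of signs.

## 1. Introduction

How much information does a learner need in order to identify a user's preferences? When the preferences are given by a CP-net [3], this question is often studied for *swaps*, i.e., comparisons of two objects that differ in a single attribute. A basic measure of the information needed is the VC dimension (VCD) [11].

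Consider complete acyclic CP-nets with $n$ variables, $m$ values per variable, and at most $k$ parents per variable. The main theorem of Alanazi, Mouhoub, and Zilles [1, Theorem 1] says that the VC dimension of this class is at least
$$(m-1)(n-k)m^k+m^k-1,$$
with equality for $k=0$ and $k=n-1$.

The contributions of this article are as follows.

(a) We give a short proof of this theorem for all $n$, $m$, and $k$ (Section 5.1). Its only outside ingredients are polynomial interpolation and the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution.

(b) We show that the same argument works when incomplete CP-nets are admitted (Section 6).

(c) As a supplement, not needed for (a) or (b), we give a short derivation of the recursive teaching dimension (Section 5.2).

## 2. Related Work

### 2.1. The VC Dimension of CP-Nets

For binary variables, Koriche and Zanuttini [4] and Chevaleyre et al. [5] gave earlier estimates. The theorem considered here is from [1], which extends [2]. We know of no later simplification of its proof.

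In [1], the lower bound is obtained by writing the class as a union of products of unions of products (Lemma 3 there), computing the VC dimension of the innermost factors (Lemma 4), applying additivity under products, and inserting the size of a largest CP-net (Lemma 1). We keep the underlying count of $m-1$ swaps per statement, but exhibit the swaps directly, which makes the decomposition unnecessary.

The upper bound in [1] has two cases. The case $k=n-1$ adapts a cycle argument of Booth et al. [6] and relies on the consistency of acyclic CP-nets [3]. The case $k=0$ is argued separately. We replace both by one argument that is valid for every $k$.

### 2.2. Linear Methods

Using the signs of a linear dependence as an unrealizable labeling is a classical device for linear classifiers, cf. Cover [7] and Dudley [8]. Basu and Echenique [9] use an argument of this type for preference relations.

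Brafman and Domshlak [10] showed that acyclic CP-nets admit value functions with one summand for each variable and its parents. Combined with Dudley's bound, this would also give our upper bound for complete CP-nets. We do not need such a representation, since it is enough to inspect one variable that comes first in a topological order. Reasoning along a topological order is itself standard for CP-nets [3].

## 3. Background

### 3.1. Conditional Preference Networks (CP-nets)

Fix $n\ge1$, $m\ge2$, and $0\le k\le n-1$. The variables $v_1,\dots,v_n$ take values in $D=\{0,\dots,m-1\}$, and an *outcome* is a vector $o=(o_1,\dots,o_n)\in D^n$.

**Definition 1 ([3]).** A *CP-net* gives each variable $v_i$ a set $Pa(v_i)$ of other variables, its *parents*, and a table. For each *context*, i.e., each assignment of values to $Pa(v_i)$, the table holds at most one *statement*, which is a strict total order on $D$. The CP-net is *complete* if every context has a statement. It is *acyclic* if the graph with edges from parents to children is acyclic, and *$k$-bounded* if no variable has more than $k$ parents.

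A parent on which the table does not depend is understood to be deleted. Deletion changes no preference and preserves the three properties above, so our constructions may use such parents freely.

In a topological order of a $k$-bounded acyclic CP-net, the $i$th variable has at most $\min(i-1,k)$ parents, and these limits can be met simultaneously. The largest possible number of statements is therefore
$$\mathcal M_k=\sum_{i=1}^n m^{\min(i-1,k)}=(n-k)m^k+\frac{m^k-1}{m-1}.$$

### 3.2. Concept Learning

A *concept* is a $\{0,1\}$-labeling of a finite instance space, and a *concept class* is a set of concepts.

**Definition 2 ([11]).** A class $\mathcal C$ *shatters* a set $X$ of instances if every labeling of $X$ is the restriction of a concept in $\mathcal C$. The largest size of a shattered set is $\mathrm{VCD}(\mathcal C)$.

## 4. Representing CP-Nets as Concepts

A *swap* is a pair $x=(x.1,x.2)$ of outcomes that differ in exactly one variable, denoted by $V(x)$. Both outcomes give the parents of $V(x)$ the same context. A CP-net labels $x$ with 1 if its statement for that context ranks the value of $V(x)$ in $x.1$ above the value in $x.2$. Otherwise it labels $x$ with 0.

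(For acyclic CP-nets, this agrees with the definition by chains of improving flips. Among the variables changed along such a chain, the topologically first one keeps its context and so moves only upward within one statement. If the endpoints form a swap, this variable must be the swapped one.)

As in [1], we consider two classes.

- $\mathcal C^k_{ac}$ consists of the complete acyclic $k$-bounded CP-nets. Its instance space $\mathcal X_{swap}$ contains one of the two orientations of each swap. Reversing a swap complements its label under every complete CP-net, so the choice of orientations does not affect shattering or teaching.
- $\overline{\mathcal C}^k_{ac}$ consists of all acyclic $k$-bounded CP-nets, complete or not. Its instance space $\overline{\mathcal X}_{swap}$ contains all swaps.

For a given CP-net, let the *rank* $r_i(o)$ be the number of values placed below $o_i$ by the statement of $v_i$ for the context in $o$. Put $r_i(o)=0$ if that statement is missing. Then $r_i$ depends only on $v_i$ and its parents. A swap $x$ with $V(x)=v_i$ has label 1 exactly when $r_i(x.1)>r_i(x.2)$. In a complete CP-net, these two ranks are never equal.

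## 5. The Complexity of Learning Complete Acyclic CP-Nets

### 5.1. VC Dimension

The result to be proved is the following.

**Theorem 1 ([1, Theorem 1]).** *Let $n\ge1$, $m\ge2$, and $0\le k\le n-1$. Over $\mathcal X_{swap}$,*

1. $\mathrm{VCD}(\mathcal C^{n-1}_{ac})=m^n-1$.
2. $\mathrm{VCD}(\mathcal C^{0}_{ac})=(m-1)n$.
3. $\mathrm{VCD}(\mathcal C^{k}_{ac})\ge(m-1)\mathcal M_k=(m-1)(n-k)m^k+m^k-1$.

We prove one lower and one upper bound, each for arbitrary $k$.

**Lemma 1.** $\mathrm{VCD}(\mathcal C^k_{ac})\ge(m-1)\mathcal M_k$.

*Proof.* Let $P_i$ consist of the $\min(i-1,k)$ variables immediately preceding $v_i$. For each $i$, each context $\gamma$ over $P_i$, and each value $a\ne0$, let $x_{i,\gamma,a}$ be the swap that changes $v_i$ from $a$ to $0$, with $P_i$ set to $\gamma$ and all other variables set to $0$. These are $(m-1)\mathcal M_k$ swaps, distinct even as unordered pairs.

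Given any labeling of them, let $Pa(v_i)=P_i$. For the context $\gamma$, choose a total order that puts $a$ above $0$ if $x_{i,\gamma,a}$ is labeled 1, and below $0$ otherwise. This CP-net is complete, acyclic, and $k$-bounded, and it realizes the labeling. ∎

**Example 1.** For $n=3$, $m=2$, and $k=1$, the shattered set consists of $(100,000)$, $(010,000)$, $(110,100)$, $(001,000)$, and $(011,010)$.

For the upper bound, let
$$\mathcal B_k=\sum_{j=1}^{k+1}\binom nj(m-1)^j .$$
This is the number of monomials $o_1^{e_1}\cdots o_n^{e_n}$ with exponents in $D$ that involve at least one and at most $k+1$ variables. By Lagrange interpolation, every real function on $D^n$ that depends on at most $k+1$ variables is a constant plus a linear combination of these monomials.

**Lemma 2.** $\mathrm{VCD}(\mathcal C^k_{ac})\le\mathcal B_k$.

*Proof.* Let $X$ be a set of more than $\mathcal B_k$ swaps. Since there are more unknowns than equations, we can find reals $\lambda_x$, not all zero, such that
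$$\sum_{x\in X}\lambda_x\bigl(f(x.1)-f(x.2)\bigr)=0 \tag{1}$$
for each of the $\mathcal B_k$ monomials $f$. By linearity, (1) holds for every function $f$ of at most $k+1$ variables. Discard the swaps with $\lambda_x=0$, and label each remaining swap with 1 if $\lambda_x>0$ and with 0 if $\lambda_x<0$.

Suppose a CP-net in $\mathcal C^k_{ac}$ realizes this labeling. In a topological order of that CP-net, let $v_i$ be the first variable that is swapped in $X$, and take $f=r_i$ in (1). A swap of any other variable changes neither $v_i$ nor a parent of $v_i$, so it contributes zero. A swap of $v_i$ contributes a positive term, by the choice of labels. The sum is thus positive, contradicting (1). Hence $X$ is not shattered. ∎

*Proof of Theorem 1.* Statement 3 is Lemma 1. For statements 1 and 2, the bounds of the two lemmas coincide:
$$(m-1)\mathcal M_{n-1}=m^n-1=\mathcal B_{n-1},\qquad (m-1)\mathcal M_0=(m-1)n=\mathcal B_0. \qquad ∎$$

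### 5.2. Recursive Teaching Dimension

A *teaching set* for $c\in\mathcal C$ is a set of labeled instances with which $c$ is the only consistent concept in $\mathcal C$. Repeatedly remove from $\mathcal C$ the concepts that have the smallest teaching sets with respect to the remaining class. The largest such minimum size encountered is the *recursive teaching dimension* $\mathrm{RTD}(\mathcal C)$ [12].

Setting non-parents to zero, as in Lemma 1, also determines this parameter, without the subsumption order used in [1].

**Theorem 2 ([1, Theorem 2]).** $\mathrm{RTD}(\mathcal C^k_{ac})=(m-1)\mathcal M_k$.

*Proof.* For the lower bound, take any $N\in\mathcal C^k_{ac}$ and a topological order of $N$. Enlarge the parent set of the $i$th variable to $\min(i-1,k)$ predecessors, duplicating statements, so that there are $\mathcal M_k$ statements. Exchanging two adjacent values in one statement yields another concept of the class. These $(m-1)\mathcal M_k$ concepts differ from $N$ on pairwise disjoint sets of swaps, and a teaching set for $N$ must meet each of these sets.

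For the upper bound, let $N$ have the most edges in a given nonempty subclass. For each statement of $N$, present the $m-1$ labeled swaps between adjacent values in its context, with all other variables set to $0$. This takes at most $(m-1)\mathcal M_k$ examples. Any consistent $N'$ in the subclass has the same orders as $N$ in these zero-extended contexts.

If $u$ is a parent of $v$ in $N$, then two of these contexts for $v$ differ only in $u$ and carry different orders. So $u$ is a parent of $v$ in $N'$ as well. As $N'$ has no more edges than $N$, the two graphs are equal, and hence so are the tables. Every nonempty subclass thus contains a concept with a teaching set of size at most $(m-1)\mathcal M_k$. ∎

## 6. The Complexity of Learning Potentially Incomplete Acyclic CP-Nets

When statements may be missing, the label 0 no longer implies the reverse preference. The proof of Lemma 2 then needs one adjustment, to ensure that some term of (1) is nonzero.

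**Theorem 3.** *Over $\overline{\mathcal X}_{swap}$,*
$$(m-1)\mathcal M_k\le\mathrm{VCD}(\overline{\mathcal C}^k_{ac})\le\mathcal B_k .$$
*In particular, all three statements of Theorem 1 hold for $\overline{\mathcal C}^k_{ac}$.*

*Proof.* The lower bound follows from Lemma 1. For the upper bound, let $|X|>\mathcal B_k$, choose the $\lambda_x$ as in Lemma 2, and discard the swaps with $\lambda_x=0$. For each variable $v$ swapped in $X$, choose $\varepsilon_v\in\{-1,1\}$ such that $\varepsilon_v\lambda_x>0$ for at least one swap $x$ of $v$. Label $x$ with 1 exactly when $\varepsilon_{V(x)}\lambda_x>0$.

Suppose a CP-net in $\overline{\mathcal C}^k_{ac}$ realizes this labeling. Let $v_i$ be its topologically first variable that is swapped in $X$, and take $f=\varepsilon_{v_i}r_i$ in (1). Swaps of other variables contribute zero. Swaps of $v_i$ labeled 0 contribute nonnegative terms. Those labeled 1 contribute positive terms, and there is at least one of them. This contradicts (1). ∎

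Theorem 3 recovers the three numbered statements of [1, Theorem 4]. That theorem also asserts that the two classes have equal VC dimension for $0<k<n-1$, which we neither use nor claim. Its proof completes incomplete CP-nets while preserving labels, and this step is not always available. Two oppositely directed swaps governed by the same missing statement are both labeled 0, whereas any statement filling the gap labels one of them 1.

## 7. Conclusion

The VC dimension of $k$-bounded acyclic CP-nets, complete or not, lies between $(m-1)\mathcal M_k$ and $\mathcal B_k$. The first quantity counts the nonzero outcomes whose nonzero entries fit into $k+1$ consecutive positions. The second counts the nonzero outcomes with at most $k+1$ nonzero entries. For $k=0$ and $k=n-1$ these sets are the same, which explains both exact values in the theorem of Alanazi, Mouhoub, and Zilles. For intermediate $k$, the bound $\mathcal B_k$ is in general far from tight, cf. the asymptotic estimates in [5].
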